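# Exact step-size conditions for a two-point stochastic minimax algorithm

Claude

*Autonomous unpublished manuscript*

## Preface

Ermoliev and Gaivoronski studied a subgradient method for minimax problems in which the inner maximum is replaced by the better of two points, one retained and one drawn at random. They proved convergence with probability 1 under a summability condition on the step sizes.

We show that this condition is necessary on every problem of their class that has no saddle point and whose inner function is not almost surely constant at any solution. At a smooth nondegenerate interior saddle point, with a positive Lipschitz sampling density and nonincreasing nonsummable steps, there are three regimes. The exact requirement is $\rho_s\log s\to0$, $\rho_s\log\log s\to0$, or nothing beyond the standing assumption $\rho_s\to0$, according to the sign of a Lyapunov exponent.

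## 1. Introduction

Let $f(x,y)$ be convex in $x$, and consider the problem of finding

$$F^*=\min_{x\in X}F(x),\qquad F(x)=\max_{y\in Y}f(x,y).\tag{1}$$

The procedure of Ermoliev and Nedeva (1982) never solves the inner problem. It holds a point $y^s$, replaces it whenever a random draw does better at the current $x^s$, and makes a subgradient step of size $\rho_s$.

Ermoliev and Gaivoronski (1982) proved that this procedure converges in the mean if $\rho_s\to0$ and $\sum\rho_s=\infty$. For convergence with probability 1 they added the condition, numbered (5) in their paper,

$$\sum_k q^{\tau(k,\varepsilon)}<\infty\quad\text{for all }\varepsilon>0,\ 0<q<1,\qquad 
\tau(k,\varepsilon)=\max\Big\{\tau\le k:\sum_{s=k-\tau}^{k-1}\rho_s\le\varepsilon\Big\}.\tag{2}$$

We ask how far (2) can be relaxed on a given problem, when one point is drawn at each iteration.

Theorem 1 shows that, apart from a degenerate case, it cannot be relaxed at all when there is no saddle point. Theorem 2 treats regular saddle points, nonincreasing steps and an initial $y^0$ different from the saddle's $y^*$. Here the answer depends on the second derivatives of $f$. For example, take uniform draws, $y^0\neq 0$, and

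$$f(x,y)=\tfrac12x^2+\sqrt\kappa\,xy-\tfrac12y^2,\qquad X=Y=[-1,1].$$

Let $\kappa^*=1.2955\ldots$ be defined by $b\log b=b+1$, $b=1+2\kappa^*$. Among steps with $\rho_s\downarrow0$ and $\sum\rho_s=\infty$ we obtain:

| Coupling | $x^s\to0$ with probability 1 |
|---|---|
| $\kappa>\kappa^*$ | if and only if $\rho_s\log s\to0$ |
| $\kappa=\kappa^*$ | if and only if $\rho_s\log\log s\to0$ |
| $\kappa<\kappa^*$ | always |

The reason is that random search slows down near a saddle point, where improvements are rare. An escape has probability exponentially small in $1/\rho_s$, so what matters is how many opportunities to escape arise by time $s$. Roughly, this number is a power of $s$, a power of $\log s$, or bounded. We do not classify degenerate saddle points, or nonmonotone steps at a saddle point.

Steps of order $o(1/\log s)$ are a classical sufficient condition in stochastic approximation with light-tailed noise (see Benaïm, 1999). Lamberton, Pagès and Tarrès (2004) showed how step sizes interact with a noiseless equilibrium in the two-armed bandit algorithm. Later work on sampled maxima (Mohajerin Esfahani, Sutter and Lygeros, 2015; Wei, Haskell and Zhao, 2018; Gladin, Popova and Babinskii, 2026) bounds the error for a finite budget. We know of no earlier necessity result for (2), nor of a weaker sufficient condition for this algorithm.

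The closest mechanism is the better-reply dynamics of Friedman and Mezzetti (2001). Dindoš and Mezzetti (2006) showed that it can fail to converge when best replies have slopes of opposite signs. Akimoto (2021) found a coupling-dependent learning-rate threshold for a method with approximate best replies. Our proof borrows the logarithmic test function of Khasminskii (1967) and the power test functions of Lamperti (1960).

## 2. Algorithm

Fix $x^0\in X$, $y^0\in Y$ and a probability measure $P$ on $Y$. Iteration $s$ consists of three operations:

(i) Draw $\xi^s$ from $P$, independently of the past.

(ii) Put $y^{s+1}=\xi^s$ if $f(x^s,\xi^s)>f(x^s,y^s)$, and $y^{s+1}=y^s$ otherwise.

(iii) Put $x^{s+1}=\pi\big(x^s-\rho_sf_x(x^s,y^{s+1})\big)$, where $\pi$ is the projection onto $X$.

We call $y^s$ the *incumbent* and its replacement a *switch*. A draw is *$\delta$-good* if $f(x^s,\xi^s)\ge F(x^s)-\delta$. Let $X^*$ be the solution set of (1), and write

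$$w_s=\operatorname{dist}(x^s,X^*)^2,\qquad d_s=F(x^s)-f(x^s,y^s),$$

$$\gamma(\delta)=\inf_{x\in X}P\{y:f(x,y)\ge F(x)-\delta\}.$$

We shall sometimes bound a probability by making a bounded number of successive requests of the draws. Suppose that request $j$ is met with conditional probability at least $p_j>0$, a number determined by the past, and that $\prod p_j\ge p$ whenever all requests are met. Then all are met with probability at least $p$. Indeed, the indicator that the first $j$ are met, divided by $p_1\cdots p_j$, is a submartingale.

**Theorem 1.** *Suppose that*

*(a) $X\subset\mathbb R^n$ is convex and compact, and $Y\subset\mathbb R^m$ is compact;*

*(b) $f$ is continuous and convex in $x$, and $f_x$ is a Borel selection of subgradients with $|f_x|\le K$;*

*(c) $\gamma(\delta)>0$ for every $\delta>0$;*

*(d) the steps are deterministic and positive, $\rho_s\to0$ and $\sum\rho_s=\infty$.*

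*Suppose also that $\max_y\min_xf(x,y)<F^*$ and that $P\{y:f(x,y)<F^*\}>0$ for each $x\in X^*$. Then $\Pr\{w_s\to0\}$ equals $1$ if (2) holds and $0$ if it does not.*

**Proof**

**1.** We first recall why (2) is sufficient under (a)–(d) alone, as Ermoliev and Gaivoronski showed. The functions $F$ and $f(\cdot,y)$ are $K$-Lipschitz, so the algorithm gives

$$d_{s+1}\le\min\{d_s,\ F(x^s)-f(x^s,\xi^s)\}+2K^2\rho_s,\tag{3}$$

$$w_{s+1}\le w_s-2\rho_s[F(x^s)-F^*-d_s]+K^2\rho_s^2.\tag{4}$$

Suppose $d_s\to0$ and fix $\alpha>0$. For large $s$, (4) makes $w_s$ decrease by a fixed multiple of $\rho_s$ when $w_s\ge\alpha$, and increase by at most $o(1)$ otherwise. Thus $d_s\to0$ implies $w_s\to0$.

By (3), $d_k\le(1+2K^2)\delta$ unless none of the last $\tau(k,\delta)$ draws is $\delta$-good. This exception has probability at most $(1-\gamma(\delta))^{\tau(k,\delta)}$. Hence (2) gives $d_k\to0$ with probability 1.

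**2.** Now let (2) fail for some $q_0,\varepsilon_0$. We claim that for every $q\in(0,1)$ and all small $\varepsilon>0$ there are disjoint intervals of integers $I_1<I_2<\cdots$ such that

$$2\varepsilon\le\sum_{s\in I_j}\rho_s\le3\varepsilon,\qquad\sum_jq^{|I_j|}=\infty.\tag{5}$$

For large $k$, the interval $J_k=[k-\tau(k,\varepsilon_0)-1,\,k-1]$ has step sum greater than $\varepsilon_0$. Moreover, $|J_k|\to\infty$ and $\sum q_0^{|J_k|}=\infty$.

Go through these intervals in order of length, keeping each one that is disjoint from those already kept. Every $J_k$ meets a kept interval $J$ with $|J|\le|J_k|$. At most $2\ell$ intervals of length $\ell\ge|J|$ meet $J$. Therefore

$$\infty=\sum_kq_0^{|J_k|}\le\sum_J\sum_{\ell\ge|J|}2\ell q_0^\ell\le C\sum_Jq_0^{|J|/2}.$$

Choose an integer $M$ with $q^{1/M}\ge q_0^{1/2}$, and let $\varepsilon\le\varepsilon_0/(3M)$. All but finitely many $J$ contain $M$ disjoint subintervals with step sums in $[2\varepsilon,3\varepsilon]$. Taking the shortest of these in each $J$ gives (5).

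**3.** Next we show that a fixed incumbent cannot hold the value near $F^*$ for long. Put

$$\Delta=F^*-\max_y\min_xf,\qquad D=\operatorname{diam}X,\qquad t=\frac{\varepsilon\Delta}{2D^2},\qquad\delta=\frac{t\Delta}8,$$

with $\varepsilon$ small enough that $t\le1$. Consider an interval with step sum at least $\varepsilon$ on which $K^2\rho_s\le t\Delta/2$. We claim that it is impossible to have $y^{s+1}=y$ fixed and $|f(x^s,y)-F^*|\le\delta$ throughout it.

Suppose otherwise. Let $x$ be the first iterate of the interval, let $x_y$ minimize $f(\cdot,y)$, and put $z=(1-t)x+tx_y$. Then $f(z,y)\le F^*+\delta-t\Delta$, so $f(x^s,y)-f(z,y)\ge3t\Delta/4$. Each step therefore reduces $|x^s-z|^2$ by at least $\rho_st\Delta$. This gives $\varepsilon t\Delta\le t^2D^2=\varepsilon t\Delta/2$, a contradiction.

**4.** On $X^*$, the function $\int(F^*-f(x,y))\,dP(y)$ is continuous and positive, and its integrand is bounded. Hence there are $a>0$ and $q\in(0,1)$ with

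$$P\{y:f(x,y)\le F^*-a\}\ge q\qquad(x\in X^*).$$

Take the intervals (5) for this $q$, with $\varepsilon$ so small that $3K^2\varepsilon+2\delta<a$.

The set $Y^+=\{y:f(x,y)\ge F^*-\delta/2\text{ for all }x\in X^*\}$ has positive measure. To see this, take $\bar x$ in the relative interior of $X^*$. There is $\beta>0$ such that each $x\in X^*$ admits a representation $\bar x=\beta x+(1-\beta)x'$ with $x'\in X^*$. Convexity gives $F^*-f(x,y)\le(F^*-f(\bar x,y))/\beta$, and so $P(Y^+)\ge\gamma(\beta\delta/2)$.

Consider a late interval $I_j$. Let $\hat x\in X^*$ be nearest to its first iterate, and put $Y^-=\{y:f(\hat x,y)\le F^*-a\}$. As long as $\sqrt{w_s}\le\delta/(2K)$, make the following requests in $I_j$.

- If $f(x^s,y^s)\ge F^*-\delta$, request $\xi^s\in Y^-$. This draw is rejected, because $f(x^s,\xi^s)\le F^*-a+\delta/2+3K^2\varepsilon<F^*-\delta$.
- Otherwise request $\xi^s\in Y^+$. This draw is accepted, and only the first case can occur afterwards.

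All requests are met with conditional probability at least $P(Y^+)q^{|I_j|}$. If they were met and $\sqrt{w_s}\le\delta/(2K)$ held throughout $I_j$, the interval would consist of at most two parts with a fixed incumbent. One of them would contradict part 3.

By (5) and the conditional Borel–Cantelli lemma, $\sqrt{w_s}>\delta/(2K)$ infinitely often with probability 1. ∎

For nonincreasing steps, (2) is equivalent to $\rho_s\log s\to0$. One direction follows from $\tau(k,\varepsilon)\ge\min\{k/2,\ \varepsilon/\rho_{\lfloor k/2\rfloor}\}-1$, and the other from $\sum_{k\le T}q^{\tau(k,\varepsilon)}\ge Tq^{\varepsilon/\rho_T}$.

## 3. Problems with a saddle point

We call $(x^*,y^*)\in\operatorname{int}X\times\operatorname{int}Y$ a *regular saddle point* if the following hold:

- $y^*$ is the only maximizer of $f(x^*,\cdot)$ on $Y$;
- $f$ is $C^3$ near $(x^*,y^*)$, and at this point $f_x=0$, $f_{xx}\succ0$, $f_{yy}\prec0$;
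- $P$ has a positive Lipschitz density near $y^*$.

Then $X^*=\{x^*\}$. No concavity is required away from $y^*$. With all derivatives taken at the saddle point, define

$$A=(-f_{yy})^{-1/2}f_{yx}f_{xx}^{-1}f_{xy}(-f_{yy})^{-1/2}\succeq0.$$

Let $U_j$ be independent and uniform in the unit ball of $\mathbb R^m$. For $u_0\ne0$ put

$$u_{j+1}=-Au_j+|(I+A)u_j|\,U_j,\qquad\lambda=\lim_{j\to\infty}\frac1jE\log|u_j|.\tag{6}$$

We shall see that the limit exists and does not depend on $u_0$.

**Theorem 2.** *Let (a)–(d) hold, let the steps be nonincreasing, and suppose that $(x^*,y^*)$ is a regular saddle point and $y^0\ne y^*$.*

*(i) If $\lambda>0$, then $\Pr\{x^s\to x^*\}$ equals $1$ when $\rho_s\log s\to0$ and $0$ otherwise.*

*(ii) If $\lambda=0$, it equals $1$ when $\rho_s\log\log s\to0$ and $0$ otherwise.*

*(iii) If $\lambda<0$, it equals $1$. In this case (d) can also be replaced by the assumption that the step is a sufficiently small positive constant.*

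**Proof**

Translate the saddle point to $(0,0)$ and change the variable $y$ linearly so that $f_{yy}(0,0)=-I$. This does not affect the algorithm. With probability 1, $y^s\ne0$ for all $s$. The *size* of a state $(x,y)$ is $|x|+|y|$.

The letters $c,C$ denote positive constants depending only on $X,Y,f,P$. In particular, they do not depend on the parameters $\eta,\rho,r,T$ below. We take $\eta$ small first, and then $\rho$ small in terms of $\eta$. All local estimates are uniform over step sequences with $\rho\le\rho_s\le\bar\rho$, where $\bar\rho$ is a small constant.

**1.** We begin by constructing a measure of closeness to $y^*$. Given $u_0=u$, the point $u_1$ is uniform in the ball with centre $-Au$ and radius $|(I+A)u|$. Since $|(I+A)u|^2-|Au|^2\ge|u|^2$, this ball contains $\{|v|\le c|u|\}$ and lies in $\{|v|\le C|u|\}$. The transition operator $Q$ of the directions $u_j/|u_j|$ therefore satisfies Doeblin's condition.

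The function $g(\omega)=E[\log|u_1|\mid u_0=\omega]$ is bounded on the unit sphere. Thus $Q^jg$ converges uniformly and geometrically to a constant $\lambda$. The bounded function $h=\sum_{j\ge0}Q^j(g-\lambda)$ satisfies $h-Qh=g-\lambda$. Define the *depth*

$$\psi(u)=-\log|u|-h(u/|u|)+C,$$

with $C$ chosen so that $\psi\ge1$ on $Y\setminus\{0\}$. Then

$$\psi(u)=\log(1/|u|)+O(1),\qquad E[\psi(u_1)\mid u_0=u]=\psi(u)-\lambda.\tag{7}$$

This also shows that $\lambda$ is the limit in (6).

**2.** We now describe the algorithm in states of small size. A switch occurs when the draw falls in

$$S(x,y)=\{y'\in Y:f(x,y')>f(x,y)\}.$$

Since $y^*$ is the only maximizer, this set shrinks to the origin as $(x,y)\to0$. Near the origin,

$$f(x,y')-f(x,y)=\tfrac12(|y|^2-|y'|^2)+O\big(|y|^3+|y'|^3+|x|(|y|+|y'|)\big).\tag{8}$$

Hence $y'\in S(x,y)$ implies $|y'|-|y|\le C|y'|^2+C|x|$. It follows that

$$|y'|\le|y|+C|y|^2+C|x|,\qquad P(S(x,y))\le C(|x|+|y|)^m.\tag{9}$$

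The minimizer of $f(\cdot,y)$ is $x(y)=-f_{xx}^{-1}f_{xy}\,y+O(|y|^2)$. A step with incumbent $y$ multiplies $|x-x(y)|$ by at most $1-c\rho$. Say that the state is *at rest* if $|x-x(y)|\le|y|^2$; it then stays at rest until the next switch. A switch made from a state not at rest is *early*.

Start from $(x,y)$ of size $R$. In the absence of switches, the size stays below $CR$ and rest is reached within $C\rho^{-1}\log(1/|y|)$ steps. By (9), the switch probability at the $j$-th of these steps is at most $C(|y|+R(1-c\rho)^j)\le1/2$. These bounds sum to at most $C\sqrt R/\rho$. Therefore

$$\Pr\{\text{rest is reached before the next switch}\}\ge\exp(-C\sqrt R/\rho).\tag{10}$$

At rest, for $y'=O(|y|)$, Taylor's formula gives

$$f(x,y')-f(x,y)=\tfrac12\big(|(I+A)y|^2-|y'+Ay|^2\big)+O(|y|^3).$$

Thus $S(x,y)$ lies between the balls with centre $-Ay$ and radii $(1\pm C|y|)\,|(I+A)y|$. In particular, it contains $\{|y'|\le c|y|\}$, and its measure is between $c|y|^m$ and $C|y|^m$.

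Condition on the time of a switch made from rest. The law of the new incumbent $y'$ is then within $C|y|$, in total variation, of the law of $u_1$ given $u_0=y$. The increment $\zeta=\psi(y')-\psi(y)$ satisfies

$$\zeta\ge-C,\qquad ce^{-mt}\le\Pr\{\zeta\ge t\}\le Ce^{-mt}\quad(t\ge0),\qquad E\zeta=-\lambda+O(|y|^{1/2}).\tag{11}$$

The last relation follows from (7) and the Cauchy–Schwarz inequality, since $\zeta$ has bounded second moment under both laws.

We record the consequences of (11) for small $|y|$, writing $\psi=\psi(y)$. If $\lambda\ne0$, expanding the exponential gives a fixed $\theta\in(0,1/4]$ such that

$$Ee^{\theta\zeta}\le1-c\quad\text{if }\lambda>0,\qquad Ee^{-\theta\zeta}\le1-c\quad\text{if }\lambda<0.\tag{12}$$

If $\lambda=0$, then

$$E\sqrt{\psi+\zeta}\le\sqrt\psi-c\psi^{-3/2},\qquad E(\psi+\zeta)^2\ge\psi^2+c.\tag{13}$$

Here we used $E\zeta=O(e^{-\psi/2})$ and the inequality

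$$\sqrt{\psi+\zeta}\le\sqrt\psi+\frac{\zeta}{2\sqrt\psi}-c\psi^{-3/2}\mathbf 1\{\zeta\ge1\}.$$

Finally, if $\lambda\ge0$, the negative part of $\zeta$ is bounded and has mean at least $c$. Hence there is $c_1>0$ with

$$\Pr\{\zeta\le-c_1\}\ge c.\tag{14}$$

**3.** Let $\lambda\ge0$, and let $\sigma$ be the first time at which $|x^s|>\eta$. We shall prove that, from any initial state and for $0<r\le\eta$,

$$E\,\#\{s<\sigma:|y^s|\ge r\}\le N(r):=\rho^{-1}r^{-C}\exp(C\sqrt\eta/\rho).\tag{15}$$

By repeated trials, it suffices to prove the following. From any state with $|x|\le\eta$ and $|y|\ge r$, the time $\sigma$ arrives within $r^{-C}/\rho$ steps with probability at least $r^C\exp(-C\sqrt\eta/\rho)$.

If $|y|>C_1\eta$, with $C_1$ large, then $S(x,y)$ contains $\{|y'|\le\eta\}$. This follows from (8) for small $y$, and from uniqueness of the maximizer for the remaining $y$. In this case first request a draw with $\eta/2\le|y'|\le\eta$, which has probability at least $cr^m$. We may thus assume that the incumbent $y_0$ satisfies $r/2\le|y_0|\le C_1\eta$.

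Until $\sigma$ arrives, request successive *moves*. A move with incumbent $y_j$ consists of reaching rest without a switch and then switching, within $C|y_j|^{-m}$ steps, to a point $y_{j+1}$ with $\psi(y_{j+1})\le\psi(y_j)-c_1$. If the move begins in a state of small size $R_j$, then by (10) and (14) its conditional probability is at least

$$c\exp(-C\sqrt{R_j}/\rho).$$

Along successful moves, $|y_j|\ge ce^{c_1(j-i)}|y_i|$ for $j\ge i$. Fix a constant $k$ for which this gives $|y_j|\ge2|y_{j-k}|$. On the other hand, (9) shows that a switch made before $\sigma$ from $|y|\le\sqrt\eta$ increases $|y|$ by at most $C_2\eta$. By induction, every move begun before $\sigma$ has

$$|y_j|\le(C_1+2kC_2)\eta\le\sqrt\eta.$$

For $j<k$ this is immediate. For $j\ge k$ it follows from $|y_j|\le|y_{j-k}|+kC_2\eta\le|y_j|/2+kC_2\eta$.

Consequently there are at most $C\log(1/r)$ moves, each lasting at most $r^{-C}/\rho$ steps. Also $R_0\le C\eta$ and $R_j\le C|y_{j-1}|$, so geometric growth gives $\sum_j\sqrt{R_j}\le C\sqrt\eta$. Multiplying the conditional bounds proves the required estimate, and hence (15).

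**4.** We can now prove the divergence assertions. Put $\Phi=e^{\theta\psi}$ if $\lambda>0$, and $\Phi=\sqrt\psi$ if $\lambda=0$. In both cases $1\le\Phi(y)\le C|y|^{-1/4}$, so $\int\Phi\,dP<\infty$.

Call $y$ *deep* if $|y|\le\rho^4$. We claim that, from a state with $|x|\le\eta$ and deep $y$, the next incumbent satisfies

$$E\Phi(y')\le\Phi(y).\tag{16}$$

Consider $\Phi(y')-\Phi(y)+\psi(y)^{-2}$. By (12) and (13), switches from rest contribute at most zero to its expectation. An early switch can contribute positively only if $\psi(y')>\psi(y)-1$, which forces $|y'|\le C|y|$. Summing over the steps before rest, the early contribution is at most

$$C\rho^{-1}\log(1/|y|)\int_{|y'|\le C|y|}\Phi\,dP\le C\rho^{-1}|y|^{3/4}\log(1/|y|)\le\psi(y)^{-2}.$$

The last inequality uses $\rho^{-1}\le|y|^{-1/4}$. This proves (16).

Start the process at a time $t$, and define $\sigma$ from that time on. Every incumbent before $\sigma$ belongs to a run of successive incumbents of the following kind. The run starts either with $y^t$ or with a draw made while the incumbent was not deep, and it is stopped at its first member that is not deep, or at $\sigma$.

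By (16) and the maximal inequality for nonnegative supermartingales, a run starting with $y$ reaches $\{\Phi\ge M\}$ with probability at most $\Phi(y)/M$. Summing over the possible starts and using (15), we get

$$\Pr\{\Phi(y^s)\ge M\text{ for some }t\le s<\sigma\}\le\frac{\Phi(y^t)+N(\rho^4)\int\Phi\,dP}{M}.$$

Take $M=N(\rho^4)/\rho$. For a fixed state at time $t$, the right-hand side tends to zero with $\rho$, while $\log M\le C\sqrt\eta/\rho$.

The inequality $\Phi(y)<M$ implies $|y|\ge r$, where we may take $\log(1/r)=C\log M$ if $\lambda>0$, and $\log(1/r)=CM^2$ if $\lambda=0$. A second application of (15) gives

$$\Pr\{\sigma>T\}\le o(1)+\frac{N(r)}{T-t},\tag{17}$$

where

$$\log N(r)\le C_3\sqrt\eta/\rho\quad(\lambda>0),\qquad\log\log N(r)\le C_3\sqrt\eta/\rho\quad(\lambda=0).$$

Suppose that the condition in (i) or (ii) fails. Then, for some $a>0$ and infinitely many $T$, we have $\rho_T\log T\ge a$ or $\rho_T\log\log T\ge a$, respectively. Choose $\eta$ with $C_3\sqrt\eta\le a/2$. Fix any $t$ with $\rho_t\le\bar\rho$ and condition on the state at time $t$.

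Apply (17) with $\rho=\rho_T$. This is allowed because the steps are nonincreasing, and replacing those after $T$ by $\rho_T$ does not affect the event $\{\sigma>T\}$. Along the chosen values of $T$, the right-hand side tends to zero. Thus $\sigma<\infty$ with probability 1 for every large $t$, and $\limsup|x^s|\ge\eta$ with probability 1.

**5.** Now let $\lambda\le0$. We shall show that, from any state of size at most $\eta$ with $y\ne0$, the size stays below $C_4\eta$ for the next $T\ge3$ steps with probability at least

$$p=\rho^C\exp(-C\sqrt\eta/\rho)\times
\begin{cases}1,&\lambda<0,\\(\log T)^{-2},&\lambda=0.\end{cases}\tag{18}$$

First request that rest be reached without a switch. If $|y|>\rho^5$, request next a draw with $0<|y'|\le c\rho^5$, which is accepted, and then rest again. By (10), with probability at least $\rho^C\exp(-C\sqrt\eta/\rho)$ we arrive at rest with $|y|\le\rho^5$, the size having stayed below $C\eta$.

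Put $\psi_0=4\log(1/\rho)+C$, so that $\psi(y)>\psi_0$ implies $|y|\le\rho^4$. The present depth exceeds $\psi_0$ by at least $\log(1/\rho)-C$.

A *cycle* consists of a switch from rest, from $y$ to $y'$, followed by the return to rest. It *fails* if $\psi(y')\le\psi_0$ or if an early switch interrupts the return. During a successful cycle the size is $O(|y|)$. Given $y'$, (10) bounds the probability of an interruption by $C\sqrt{|y|}/\rho\le C|y|^{1/4}$.

After $j$ successful cycles, with current depth $\psi$, put

$$Z_j=1-e^{-\theta(\psi-\psi_0)}\quad(\lambda<0),\qquad Z_j=\psi^2-\psi_0^2\quad(\lambda=0).$$

After a failure put $Z_j=0$. Failure through $\psi(y')\le\psi_0$ only replaces a nonpositive value by zero. Interruptions lower the conditional mean by at most $C|y|^{1/4}$ in the first case and $C|y|^{1/4}\psi^2$ in the second. For small $\rho$ these losses are less than half of the gains in (12) and (13). Hence, before failure,

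$$E[Z_{j+1}-Z_j\mid\text{past}]\ge
\begin{cases}ce^{-\theta(\psi-\psi_0)},&\lambda<0,\\c,&\lambda=0.\end{cases}\tag{19}$$

If $\lambda<0$, then $Z_j$ is a submartingale in $[0,1]$ with $Z_0\ge1/2$. With probability at least $1/2$ no cycle ever fails, which proves (18).

If $\lambda=0$, put $L=\log T+C$. From rest at depth at least $L$, there is no switch during the next $T$ steps with probability at least $1/2$. We may therefore assume that the initial depth is below $L$. Stop at the first failure, or at the first successful cycle ending at depth at least $L$. Call the latter event $G$.

From a depth below $L$, the two tail bounds in (11) give

$$E[\psi(y')^2;\ \psi(y')\ge L]\le CL^2\Pr\{\psi(y')\ge L\}.$$

An interruption has conditional probability at most $1/2$, so the stopped process satisfies

$$EZ_j\le L^2\Pr\{\text{not stopped by cycle }j\}+CL^2\Pr(G).$$

Since $EZ_j$ is bounded, (19) shows that the process stops with probability 1. Letting $j\to\infty$ gives $1\le Z_0\le CL^2\Pr(G)$, and (18) follows.

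**6.** It remains to prove convergence. For $\lambda>0$, this follows from part 1 of the proof of Theorem 1. Let $\lambda\le0$, and if $\lambda=0$ assume that $\rho_s\log\log s\to0$.

First consider steps in $[\rho,2\rho]$, and put $\ell=\lceil\rho^{-2}\rceil$. For every $\delta>0$, (3) gives

$$E(d_{s+1}-\delta)_+\le(1-\gamma(\delta))E(d_s-\delta)_++4K^2\rho.$$

Thus the average of $Ed_s$ over $\ell$ steps tends to zero with $\rho$, uniformly in the initial state. Summing (4) gives the same conclusion for $E[F(x^s)-F^*]$.

The continuous nonnegative function $[F(x)-F^*]+[F(x)-f(x,y)]$ vanishes only at $(0,0)$. Hence, for small $\rho$, a state of size at most $\eta$ is reached within $\ell$ steps with probability at least $1/2$. The mean waiting time for such a state is at most $2\ell$.

Divide time into the periods $\Pi_i=\{s:2^{-i}<\rho_s\le2^{1-i}\}$. For a nonempty period put $\rho=2^{-i}$ and $T=\max\Pi_i$. Fix $\delta>0$, and take $\eta$ so small that $d_s\le\delta$ in states of size at most $C_4\eta$.

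Within the period, wait alternately for the size to fall to $\eta$ and for it to exceed $C_4\eta$. Each wait of the second kind outlasts the period with conditional probability at least $p$. Therefore

$$\sum_{s\in\Pi_i}\Pr\{d_s>\delta\}\le\frac{2\ell}p\le\exp\big((C\sqrt\eta+o(1))2^i\big).$$

For $\lambda=0$ we have used $\log\log T=o(1/\rho)$. Since $\eta$ is arbitrarily small, the left-hand side is at most $\exp(o(2^i))$.

Put $n_s=\lfloor\delta/(2K^2\rho_s)\rfloor$. Let $B_s$ be the event that $d_s>\delta$ and none of the $n_s$ draws beginning with $\xi^s$ is $\delta$-good. Then

$$\sum_{s\in\Pi_i}\Pr(B_s)\le\exp(o(2^i))\,(1-\gamma(\delta))^{\lfloor\delta2^i/(4K^2)\rfloor}.$$

This is summable in $i$. With probability 1, only finitely many $B_s$ occur, while $\delta$-good draws occur infinitely often.

After a late $\delta$-good draw, consider the first subsequent time $s$, if any, with $d_s>\delta$. By (3), $d_s\le2\delta$. Another $\delta$-good draw comes within $n_s$ steps, and until then $d$ grows by at most $2K^2\rho_sn_s\le\delta$. Repeating this argument gives $\limsup d_s\le3\delta$. As $\delta$ is arbitrary, $d_s\to0$ and hence $x^s\to0$ with probability 1.

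Finally, let $\lambda<0$ and let the step be a small constant $\rho$. By the waiting-time bound and part 5, from any state there is probability at least $p$ of entering an infinite sequence of successful cycles. Since $Z_j$ is bounded, the drifts in (19) have a finite sum. On this event, therefore, $\psi\to\infty$ and $x^s\to0$. The conditional probability of convergence is thus at least $p$ at every time, and Lévy's zero–one law completes the proof. ∎

The sign of $\lambda$ can often be read from the eigenvalues $a_1,\dots,a_m$ of $A$.

**Lemma.**

*(i) If $\prod_i(1+a_i)>e$, then $\lambda>0$.*

*(ii) If all $a_i<1$ and $\sum_ia_i/(1-a_i)<1$, then $\lambda<0$.*

*(iii) If $m=1$ and $b=1+2a_1$, then $\lambda=\dfrac{b\log b}{b+1}-1$.*

**Proof.** (i) The intersection of two convex sets symmetric about the origin does not gain volume when one of them is translated (Anderson, 1955). Thus $|(I+A)(z+U)|$ is stochastically smallest at $z=0$. By (6),

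$$E\log\frac{|(I+A)u_{j+1}|}{|(I+A)u_j|}\ge E\log|(I+A)U|.$$

We have $E\log|U|=-1/m$. For a unit vector $\omega$, concavity of the logarithm gives $\log|(I+A)\omega|\ge\sum_i\omega_i^2\log(1+a_i)$ in an eigenbasis of $A$. Therefore $m\lambda\ge\sum_i\log(1+a_i)-1$.

(ii) In the same basis put $W(v)=\sum_i\nu_iv_i^2$, with $\nu_i=(1+a_i)/(1-a_i)$. The hypothesis says that $\sum\nu_i<m+2$. Using $EUU^{\mathsf T}=I/(m+2)$ and $\nu_ia_i^2+(1+a_i)^2=\nu_i$, we obtain

$$E[W(u_1)\mid u_0]=W(u_0)-\Big(1-\frac{\sum\nu_i}{m+2}\Big)|(I+A)u_0|^2\le(1-c)W(u_0).$$

Jensen's inequality gives $\lambda<0$.

(iii) The ratio $u_{j+1}/u_j$ is uniform on $[-b,1]$. Averaging $\log|t|$ over this interval gives the formula. ∎

Part (iii) yields the table in the Introduction, so all three regimes occur. Parts (i) and (ii) show that, in every dimension,

$$\operatorname{tr}A<1-\|A\|\ \Longrightarrow\ \lambda<0,\qquad
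\operatorname{tr}A>1+\tfrac12\|A\|\ \Longrightarrow\ \lambda>0.$$

When the individual eigenvalues are small, the transition therefore lies near $\operatorname{tr}A=1$.

## 4. Extremal distributions under moment constraints

The algorithm was designed for duals of moment problems, and Theorem 1 applies to these directly. Let $g^0,\dots,g^l$ be continuous on a compact set $Y$. Consider the maximization of $\int g^0\,d\mu$ over probability measures $\mu$ satisfying $\int g^\nu\,d\mu\le0$ for $\nu=1,\dots,l$. The dual is problem (1) with

$$f(x,y)=g^0(y)-\sum_{\nu=1}^lx_\nu g^\nu(y),\qquad x\ge0.$$

Suppose that the two optimal values agree and that the dual has a solution $x^*$. Run the algorithm on $X=[0,R]^l$, where $R>\max_\nu x^*_\nu$, with a measure $P$ of full support. Then (a)–(c) hold. Suppose also that $1,g^0,\dots,g^l$ are linearly independent, so that $f(x,\cdot)$ is never almost surely constant.

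If $\min_xf(x,y^*)=F^*$ for some $y^*$, then $x^*$ minimizes $f(\cdot,y^*)$ on $X$. Since $x^*_\nu<R$, this forces $g^\nu(y^*)\le0$ for all $\nu\ge1$, and then $g^0(y^*)=F^*$. In other words, the point mass at $y^*$ is optimal.

Under these assumptions, therefore, whenever no point mass is optimal, steps satisfying (d) give convergence with probability 1 if and only if they satisfy (2).

## References

Akimoto, Y. (2021). Saddle point optimization with approximate minimization oracle. *GECCO '21*; arXiv:2103.15985.

Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1–68.

Dindoš, M. and C. Mezzetti (2006). Better-reply dynamics and global convergence to Nash equilibrium in aggregative games. *Games Econom. Behav.* 54, 261–292.

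Ermoliev, Yu. and A. Gaivoronski (1982). *A stochastic algorithm for minimax problems.* IIASA Collaborative Paper CP-82-88.

Ermoliev, Yu. and C. Nedeva (1982). *Stochastic optimization problems with partially known distribution functions.* IIASA Collaborative Paper.

Friedman, J.W. and C. Mezzetti (2001). Learning in games by random sampling. *J. Econom. Theory* 98, 55–84.

Gladin, E., A. Popova and G. Babinskii (2026). Sampled-max subgradient method for convex finite-max optimization. arXiv:2609.32872.

Khasminskii, R.Z. (1967). Necessary and sufficient conditions for the asymptotic stability of linear stochastic systems. *Theory Probab. Appl.* 12, 144–147.

Lamberton, D., G. Pagès and P. Tarrès (2004). When can the two-armed bandit algorithm be trusted? *Ann. Appl. Probab.* 14, 1424–1454.

Lamperti, J. (1960). Criteria for the recurrence or transience of stochastic process. I. *J. Math. Anal. Appl.* 1, 314–330.

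Mohajerin Esfahani, P., T. Sutter and J. Lygeros (2015). Performance bounds for the scenario approach and an extension to a class of non-convex programs. *IEEE Trans. Automat. Control* 60, 46–58.

Wei, B., W.B. Haskell and S. Zhao (2018). Corporative stochastic approximation with random constraint sampling for semi-infinite programming. arXiv:1812.09017.
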